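\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\low}{\underline{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\begin{frontmatter}

\title{Synthesis for Finite Bounded-Parameter MDPs with Omega-Regular
Objectives: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the control of a finite Bounded-parameter Markov Decision
Process (BMDP) against a specification given by a deterministic Rabin
automaton. The main theorem of Dutreix, Huh and Coogan asserts that the
worst-case probability of satisfaction is maximized by a policy that (i) is
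memoryless in the product with the automaton, (ii) generates the greatest
permanent winning component, and (iii) maximizes the worst-case probability of
reaching this component. First, we give a short proof of (i) and (ii) for every
finite BMDP. It adds up one supermartingale for each action of a state and uses
no result on stochastic games. Next, we turn to (iii), which is false as
printed. We prove that it becomes true for every finite BMDP when the worst case
in the reachability problem is taken over the induced Markov chains whose
winning component is exactly the greatest permanent one. The printed form is
recovered when no accepting bottom strongly connected component can form outside
that set. Finally, we give a five-state counterexample to the printed form.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllers for stochastic systems are often designed on a finite abstraction
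whose transition probabilities are known only up to intervals. Such an
abstraction is a \emph{Bounded-parameter Markov Decision Process} (BMDP). When
the task is an $\omega$-regular property, one forms the product of the BMDP with
a \emph{Deterministic Rabin Automaton} (DRA) and looks for the policy that
performs best against an adversary who resolves the intervals.

Dutreix, Huh and Coogan \cite{DHC} study this problem without assuming that the
transition graph is fixed. They show that some memoryless policy of the product
wins with probability one from every state where this can be guaranteed
\cite[Lemma~1]{DHC}. These states form the \emph{greatest permanent winning
component} $W$. Their main theorem \cite[Theorem~1]{DHC} states that an optimal
policy is found by maximizing, among such memoryless policies, the worst-case
probability of reaching $W$. Their argument merges winning components by hand
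and draws on earlier results on interval Markov chains and on reachability in
BMDPs. However, Bahmani et al.\ \cite[Example~1]{BPSST} have observed that
maximizing the chance of reaching the almost-sure winning region of an interval
model need not maximize the chance of winning. We check in
Section~\ref{sec:case} that this phenomenon refutes \cite[Theorem~1]{DHC} as
printed. The theorem must therefore be corrected before it can be proved.

The difficult part of the theorem is the existence of an optimal policy that is
memoryless in the product, and this part is true. Weininger, Meggendorfer and
K\v{r}et\'insk\'y \cite{WMK} obtain it by converting the BMDP into a finite
stochastic game, and \cite{ACGKMS,BPSST} do the same for parity objectives. The
work then lies in the theorem on games. For Rabin objectives, that theorem is
due to Chatterjee, de Alfaro and Henzinger \cite{CdAH}, who reduce almost-sure
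winning to deterministic Rabin games and then analyze value classes. The proof
closest to ours is that of Gimbert and Kelmendi \cite{GK}, which covers a larger
class of objectives. They split the actions of one state and interleave the
opponent's strategies for the smaller games, an idea used earlier for
deterministic games \cite{Emerson,Kop} and for MDPs \cite{Gimbert}. To make the
interleaving work, they first construct $\varepsilon$-subgame-perfect
strategies, using value-preserving actions, martingale convergence and memory
resets.

In this paper, we keep the splitting but interleave supermartingales instead of
strategies. Describing probabilities by nonnegative supermartingales is an idea
of Ville \cite{Ville}, developed by Shafer and Vovk \cite{SV}. Here it turns the
interleaving into a sum, formula \eqref{eq:sum}, which is checked one path at a
time. This step is, to our knowledge, new. It needs no determinacy theorem,
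subgame-perfect strategy, martingale convergence theorem or separate analysis of
almost-sure winning. The contributions are the following.
\begin{itemize}
\item We give a short proof that a memoryless policy is optimal for a Rabin
objective when states and actions are finite in number
(Theorem~\ref{thm:mem}). The proof allows any nonempty set of transition
probability vectors for each state and action.
\item We deduce \cite[Lemma~1]{DHC} and a corrected form of
\cite[Theorem~1]{DHC} for every finite BMDP, as well as the printed form when
all accepting bottom strongly connected components lie in $W$
(Theorem~\ref{thm:main}).
\item We show on a safety property that the printed formula can select a policy
achieving $\varepsilon$ when $1-\varepsilon$ is possible, and that changing its
target set does not repair it.
\end{itemize}

Section~2 fixes notation and Section~3 states the problem. Section~4 contains
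the proofs, except for one standard lemma left to the Appendix. Section~5 gives
the counterexample, and Section~6 concludes.

\section{Preliminaries}

A \emph{model} $\M$ consists of:
\begin{itemize}
\item a finite set $V$ of states,
\item a finite nonempty set $A(v)$ of actions for each $v\in V$,
\item a nonempty set $\Delta(v,a)$ of probability vectors on $V$ for each
$v\in V$ and $a\in A(v)$,
\item finitely many \emph{Rabin pairs} $(E_i,F_i)$ of subsets of $V$.
\end{itemize}
A \emph{path} is a sequence $v_0a_0v_1a_1\ldots$ with $a_k\in A(v_k)$, either
infinite or ending in a state. Its \emph{steps} are the triples
$v_ka_kv_{k+1}$. We do not require steps to have positive probability. An
infinite path is \emph{accepting} if, for some $i$, it visits $F_i$ infinitely
often and $E_i$ finitely often. We write $\Omega$ for the set of accepting paths
and $\Diamond Z$ for the set of infinite paths that visit $Z\subseteq V$.

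After a finite path $h$ ending in $v$, a \emph{policy} $\mu$ selects an action
$a=\mu(h)\in A(v)$, an \emph{adversary} $\nu$ selects a vector
$\nu(h,a)\in\Delta(v,a)$, and the next state is drawn from this vector. The
policy is \emph{memoryless} if $\mu(h)$ depends only on $v$. The law of the path
started at $u$ is $P^{\mu,\nu}_u$, and the \emph{lower bound probability} of an
event $X$ is
\[
\low^\mu_u(X)=\inf_\nu P^{\mu,\nu}_u(X).
\]

We use two textbook facts. The first is the outer regularity of Borel
probability measures \cite[Theorem~1.1]{Bill}. A \emph{cylinder} is the set of
infinite extensions of a finite path.

\begin{fact}\label{fact:reg}
Let $P$ be a Borel probability measure on the infinite paths, $X$ a Borel set
and $\varepsilon>0$. Some union of cylinders $O\supseteq X$ satisfies
$P(O)\le P(X)+\varepsilon$.
\end{fact}

The second concerns ordinary MDPs, which have no adversary
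\cite[Section~10.6]{BK}, \cite{dA}. It is not needed for
Theorem~\ref{thm:mem}. An \emph{end component} is a nonempty set $K$ of states,
with a nonempty set of actions at each, whose positive-probability transitions
stay in $K$ and make $K$ strongly connected.

\begin{fact}\label{fact:mdp}
Consider a finite MDP with randomized, history-dependent policies.
\begin{enumerate}
\item[(a)] Under every policy, the states and state--action pairs that occur
infinitely often almost surely form an end component.
\item[(b)] For every set $Z$ of states, some deterministic memoryless policy
maximizes the probability of $\Diamond Z$ from all states. The same holds for
minimization.
\end{enumerate}
\end{fact}

\section{Problem Formulation}

A BMDP $\mathcal{B}$ has a finite state set $Q$, a labeling $L$, a finite
nonempty set of actions at each state, and a closed interval
$I(q,a,q')\subseteq[0,1]$ for each transition. For all $q$ and $a$, at least one
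probability vector lies within these intervals. Let $\Psi$ be an
$\omega$-regular property, recognized by a DRA $\mathcal{A}$ with state set $S$,
initial state $s_0$ and transition function $\delta$.

\begin{definition}[Product BMDP]
The \emph{product} $\mathcal{B}\otimes\mathcal{A}$ is the model on
$V=Q\times S$ in which $\langle q,s\rangle$ has the actions of $q$. The set
$\Delta(\langle q,s\rangle,a)$ consists of the probability vectors that give
each state $\langle q',\delta(s,L(q'))\rangle$ a mass in $I(q,a,q')$ and vanish
elsewhere. The Rabin pairs are those of $\mathcal{A}$, read on the second
coordinate. The \emph{initial states} are the states $\langle q,s_0\rangle$.
\end{definition}

The sets $\Delta(v,a)$ of a product are polytopes. Since $\mathcal{A}$ is
deterministic, policies and adversaries pass in both directions between
$\mathcal{B}$ started at $q$ and the product started at $\langle q,s_0\rangle$,
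and $\Psi$ corresponds to $\Omega$. Moreover, minimizing the upper bound
probability of $\Psi$ is the same as maximizing the lower bound probability of
its complement. Both synthesis problems of \cite[Theorem~1]{DHC} are thus
instances of the following one, with a DRA for $\Psi$ or for its complement.

\medskip
\noindent\textbf{Problem 1}: \textit{Find a policy $\mu$ of
$\mathcal{B}\otimes\mathcal{A}$ that maximizes $\low^\mu_u(\Omega)$ over all
policies, for every initial state $u$.}
\medskip

For a memoryless $\mu$, let $\T(\mu)$ be the set of \emph{induced Markov
chains}, that is, of matrices $T$ with $T(v,\cdot)\in\Delta(v,\mu(v))$ for all
$v$. Each such $T$ is a particular adversary, and we write $P^T_u$ for its law.
A \emph{Bottom Strongly Connected Component} (BSCC) of $T$ is a strongly
connected set of states that $T$ cannot leave. It is \emph{accepting} if it
meets $F_i$ and misses $E_i$ for some $i$.

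\begin{definition}[Winning Components]
The \emph{winning component} of a chain $T$ and the \emph{permanent winning
component} of a policy $\mu$ are
\[
WC(T)=\{u: P^T_u(\Omega)=1\},\qquad W(\mu)=\{u:\low^\mu_u(\Omega)=1\}.
\]
We let $W$ be the union of the sets $W(\mu)$ over all policies, and $\U_W$ the
set of memoryless policies $\mu$ with $W(\mu)=W$.
\end{definition}

For memoryless $\mu$, the definition in \cite{DHC} reads
$W(\mu)=\bigcap_{T\in\T(\mu)}WC(T)$. Lemma~\ref{lem:chain} will show that the
two agree. A finite chain almost surely enters a BSCC and visits all of its
states infinitely often. Hence
\begin{equation}\label{eq:chain}
P^T_u(\Omega)=P^T_u(\Diamond Z)
\end{equation}
whenever $Z\subseteq WC(T)$ contains all accepting BSCCs of $T$, and in
particular for $Z=WC(T)$.

In this notation, \cite[Lemma~1]{DHC} says that $\U_W$ is nonempty, and
\cite[Theorem~1]{DHC} says that Problem~1 is solved by a policy that belongs to
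\begin{equation}\label{eq:printed}
\argmax_{\mu\in\U_W}\ \low^\mu_u(\Diamond W)
\end{equation}
for every initial state $u$.

\section{CONTROLLER SYNTHESIS FOR BMDPs}

\subsection{OPTIMALITY OF MEMORYLESS POLICIES}

In this subsection, $\M$ is an arbitrary model. We think of the adversary as a
gambler who places fair bets on the next state, may not go into debt, and must
hold at least one unit infinitely often on every accepting path.

\begin{definition}[Certificate]
A \emph{certificate from $u$} is a real function $\varphi\ge0$ on the finite
paths starting at $u$ such that:
\begin{itemize}
\item[(C1)] for each such path $h$, ending in $x$, and each $\alpha\in A(x)$,
some $p\in\Delta(x,\alpha)$ satisfies
$\sum_y p(y)\,\varphi(h\alpha y)\le\varphi(h)$;
\item[(C2)] each accepting path from $u$ has infinitely many prefixes $h$ with
$\varphi(h)\ge1$.
\end{itemize}
Its \emph{cost} is $\varphi(u)$. We let $c_\M(u)$ be the infimum of the costs of
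the certificates from $u$.
\end{definition}

The constant $1$ is a certificate, so $0\le c_\M\le1$. Acceptance does not
depend on a finite prefix. The values of a certificate $\varphi$ on the
extensions of a path $h$ therefore form a certificate from the last state of
$h$, and so
\begin{equation}\label{eq:floor}
\varphi(h)\ge c_\M(x)\qquad\text{whenever $h$ ends in $x$.}
\end{equation}

The first lemma is Ville's argument \cite{Ville}, in our setting.

\begin{lemma}\label{lem:ville}
For every policy $\mu$ and state $u$, we have $\low^\mu_u(\Omega)\le c_\M(u)$.
Equality holds if every state has a single action.
\end{lemma}

\begin{proof}
Let $\varphi$ be a certificate from $u$, and let $\nu$ select the vectors given
by (C1). Let $h_n$ be the path after $n$ steps, and $\tau$ the first $n$ with
$\varphi(h_n)\ge1$. By (C1), the expectation of $\varphi(h_{\min(n,\tau)})$ does
not increase with $n$. Since $\varphi\ge0$, this gives
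$P^{\mu,\nu}_u(\tau\le n)\le\varphi(u)$ for all $n$. By (C2), $\tau$ is finite
on $\Omega$, so $P^{\mu,\nu}_u(\Omega)\le\varphi(u)$.

Now suppose that every state has a single action. Fix an adversary $\nu$ and
$\varepsilon>0$, and take $O\supseteq\Omega$ as in Fact~\ref{fact:reg} for the
measure $P^{\mu,\nu}_u$. Let $\varphi(h)$ be the probability of $O$ when the
path is started with the prefix $h$ and continued according to $\nu$. This is
defined even if $h$ has probability zero. Then (C1) holds with equality for
$p=\nu(h,\alpha)$. Every path in $O$ has a prefix whose cylinder lies in $O$,
and $\varphi=1$ from that prefix on, which gives (C2). Hence
$c_\M(u)\le\varphi(u)\le P^{\mu,\nu}_u(\Omega)+\varepsilon$.
\end{proof}

The second lemma is the main step. It shows that the controller can commit to
one action at a given state without lowering the cost at any state.

\begin{lemma}\label{lem:sum}
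Fix a state $v$. For $a\in A(v)$, let $\M_a$ be the model in which only $a$ is
kept at $v$, and write $c_a=c_{\M_a}$. If $b\in A(v)$ maximizes $c_b(v)$, then
$c_\M(u)\le c_b(u)$ for every state $u$.
\end{lemma}

\begin{proof}
Fix $u$ and $\varepsilon>0$. In $\M_b$, choose a certificate $\varphi_b$ from
$u$ of cost at most $c_b(u)+\varepsilon$. In each $\M_a$ with $a\ne b$, choose a
certificate $\varphi_a$ from $v$ of cost at most $c_a(v)+\varepsilon$.

Give each step of a path $h$ from $u$ an \emph{owner}: the action most recently
chosen at $v$, counting the step itself, or $b$ if there is none yet. Let $h^a$
be the concatenation of the steps owned by $a$. If there are none, $h^a$ is the
one-state path $u$ for $a=b$, and $v$ for $a\ne b$. Ownership changes only at
$v$. By induction on the length of $h$, each $h^a$ is therefore a path of $\M_a$
in the domain of $\varphi_a$, and:
\begin{itemize}
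\item[$(*)$] if an action $\alpha$ is chosen after $h$ and $a$ owns the
resulting step, then $h^a$ ends in the same state as $h$, and $h^{a'}$ ends in
$v$ for every $a'\ne a$.
\end{itemize}
We claim that a certificate from $u$ in $\M$ is given by
\begin{equation}\label{eq:sum}
\varphi(h)=c_b(v)+\sum_{a\in A(v)}\bigl(\varphi_a(h^a)-c_a(v)\bigr).
\end{equation}

Let $h$, $\alpha$ and $a$ be as in $(*)$. The terms with $a'\ne a$ are
nonnegative by \eqref{eq:floor}, and $c_b(v)\ge c_a(v)$. Thus
\begin{equation}\label{eq:dom}
\varphi(h)\ge\varphi_a(h^a)\ge0.
\end{equation}
Whatever the next state $y$ is, the step changes only the term of $a$:
\[
\varphi(h\alpha y)-\varphi(h)=\varphi_a(h^a\alpha y)-\varphi_a(h^a).
\]
So $\varphi$ inherits (C1) from $\varphi_a$.

For (C2), let $\pi$ be a path from $u$ that is accepted by the pair $(E_i,F_i)$.
Infinitely many of its steps start in $F_i$, and some action $a$ owns infinitely
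many of these. The steps owned by $a$ then form an infinite path $\pi^a$ of
$\M_a$, which is accepted by the same pair. Hence $\varphi_a\ge1$ on infinitely
many prefixes of $\pi^a$. The prefix of $\pi^a$ with $k$ steps is $h^a$, where
$h$ is the part of $\pi$ preceding the $(k+1)$st step owned by $a$. By
\eqref{eq:dom}, $\varphi\ge1$ on infinitely many prefixes of $\pi$.

This proves the claim. Therefore
$c_\M(u)\le\varphi(u)\le c_b(u)+|A(v)|\,\varepsilon$, and $\varepsilon$ was
arbitrary.
\end{proof}

\begin{theorem}\label{thm:mem}
Let $\M$ be a model, with finitely many states and actions and arbitrary
nonempty sets $\Delta(v,a)$. There is a memoryless policy $\mu^*$ such that
$\low^{\mu^*}_u(\Omega)\ge\low^\mu_u(\Omega)$ for all policies $\mu$ and all
states $u$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} at each state in turn. The result is a model $\M^*$
with a single action $\mu^*(v)$ at each state $v$, and $c_\M\le c_{\M^*}$. By
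Lemma~\ref{lem:ville},
\[
\low^\mu_u(\Omega)\le c_\M(u)\le c_{\M^*}(u)=\low^{\mu^*}_u(\Omega).\qedhere
\]
\end{proof}

\subsection{REDUCTION TO REACHABILITY}

We now return to the product $\mathcal{B}\otimes\mathcal{A}$. Once a memoryless
policy is fixed, the adversary is the only decision maker, and its worst case is
a Markov chain. Results of this kind are standard; compare \cite{DC} and
\cite[Section~3]{ACGKMS}. The Appendix derives the following one from
Fact~\ref{fact:mdp}.

\begin{lemma}\label{lem:chain}
Let $\mu$ be a memoryless policy of $\mathcal{B}\otimes\mathcal{A}$, and let $X$
be either $\Omega$ or $\Diamond Z$ for a set $Z$ of states. Some $T\in\T(\mu)$
satisfies $P^T_u(X)=\low^\mu_u(X)$ for all $u$.
\end{lemma}

For $X=\Omega$, this chain has $WC(T)=W(\mu)$. Every $T'\in\T(\mu)$ has
$WC(T')\supseteq W(\mu)$, so the two definitions of $W(\mu)$ agree.

We can now state the corrected theorem. It differs from \eqref{eq:printed} only
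in that the worst case ranges over
\[
\T_W(\mu)=\{T\in\T(\mu): WC(T)=W\}.
\]

\begin{theorem}\label{thm:main}
Let $\mathcal{B}$ be a finite BMDP and $\mathcal{A}$ a DRA. The following hold
in $\mathcal{B}\otimes\mathcal{A}$.
\begin{enumerate}
\item[(a)] The set $\U_W$ contains a policy that maximizes $\low^\mu_u(\Omega)$
over all policies, for all states $u$ at once. In particular, $W$ is the
greatest permanent winning component and a memoryless policy generates it.
\item[(b)] For every $\mu\in\U_W$ and every state $u$,
\begin{equation}\label{eq:value}
\low^\mu_u(\Omega)=\min_{T\in\T_W(\mu)}P^T_u(\Diamond W).
\end{equation}
Consequently, some policy belongs to
\begin{equation}\label{eq:correct}
\argmax_{\mu\in\U_W}\ \min_{T\in\T_W(\mu)}P^T_u(\Diamond W)
\end{equation}
for every initial state $u$, and the policies that do so are exactly the
solutions of Problem~1 in $\U_W$.
\item[(c)] Suppose in addition that $W$ contains every accepting BSCC of every
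$T\in\T(\mu)$ with $\mu\in\U_W$. Then
$\low^\mu_u(\Omega)=\low^\mu_u(\Diamond W)$ for all $\mu\in\U_W$ and all $u$, so
\eqref{eq:printed} and \eqref{eq:correct} coincide.
\end{enumerate}
If $\mathcal{A}$ recognizes $\Psi$, the policies in (b) induce policies of
$\mathcal{B}$ that maximize the lower bound probability of $\Psi$ from every
state. If $\mathcal{A}$ recognizes the complement of $\Psi$, they induce
policies that minimize the upper bound probability of $\Psi$.
\end{theorem}

\begin{proof}
(a) The policy $\mu^*$ of Theorem~\ref{thm:mem} satisfies
$W(\mu)\subseteq W(\mu^*)$ for every $\mu$. Hence $W(\mu^*)=W$.

(b) For $T\in\T_W(\mu)$, equation \eqref{eq:chain} gives
$P^T_u(\Diamond W)=P^T_u(\Omega)\ge\low^\mu_u(\Omega)$. The chain of
Lemma~\ref{lem:chain} for $X=\Omega$ belongs to $\T_W(\mu)$ and attains
equality. This proves \eqref{eq:value}, and the rest follows from (a).

(c) For $\mu\in\U_W$, equation \eqref{eq:chain} with $Z=W$ now applies to every
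$T\in\T(\mu)$. Minimize both sides over $T$ and use Lemma~\ref{lem:chain}.

The last two statements follow from the correspondence between $\mathcal{B}$ and
the product described before Problem~1.
\end{proof}

\begin{remark}
The hypothesis of (c) holds if each interval has a positive lower bound or a
zero upper bound. Indeed, all chains in $\T(\mu)$ then have the same graph, and
hence the same winning component $W(\mu)$.
\end{remark}

\section{CASE STUDY}\label{sec:case}

\subsection{A COUNTEREXAMPLE TO THE PRINTED FORMULA}

The following example uses the same mechanism as \cite[Example~1]{BPSST}: the
adversary can avoid $W$, but only by producing an accepting path. Fix
$0<\varepsilon<1/2$. The BMDP has states $q_0,q_1,q_2,q_g,q_b$, and only $q_0$
has more than one action.
\begin{itemize}
\item At $q_0$, action $\alpha$ leads to $q_1$. Action $\beta$ leads to $q_g$
with probability $\varepsilon$ and to $q_b$ otherwise.
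\item From $q_1$, the only transitions go to $q_1$ and $q_2$, each with interval
$[0,1]$.
\item From $q_2$, the next state is $q_g$ with probability $1-\varepsilon$ and
$q_b$ otherwise.
\item The states $q_g$ and $q_b$ are absorbing, and only $q_b$ is labeled
$\mathit{bad}$.
\end{itemize}
Let $\Psi=\square\neg\mathit{bad}$. Its DRA stays in $s_0$ until it reads
$\mathit{bad}$ and then stays in $s_1$. Its only Rabin pair is
$(\emptyset,\{s_0\})$.

From every product state other than $\langle q_g,s_0\rangle$, the adversary can
force rejection with positive probability. Thus $W=\{\langle q_g,s_0\rangle\}$,
and every memoryless policy belongs to $\U_W$. Let $u=\langle q_0,s_0\rangle$.
Under $\alpha$, let $r$ be the probability of reaching $q_2$, which the
adversary can set to $0$ or to $1$. Then $\Omega$ has probability
$1-\varepsilon r$ and $\Diamond W$ has probability $(1-\varepsilon)r$. A chain
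in $\T_W(\mu)$ cannot make $\langle q_1,s_0\rangle$ absorbing, since that state
would be winning, so it has $r=1$. We obtain:
\[
\begin{array}{c|ccc}
\text{action at }u & \low^\mu_u(\Omega) & \low^\mu_u(\Diamond W)
 & \min_{T\in\T_W(\mu)}P^T_u(\Diamond W)\\[2pt] \hline
\alpha & 1-\varepsilon & 0 & 1-\varepsilon\\
\beta & \varepsilon & \varepsilon & \varepsilon
\end{array}
\]
Every maximizer in \eqref{eq:printed} chooses $\beta$ and achieves
$\varepsilon$, whereas $\alpha$ guarantees $1-\varepsilon$. The corrected
formula \eqref{eq:correct} chooses $\alpha$. With
$\Psi=\Diamond\mathit{bad}$, the same product refutes the minimization half of
\cite[Theorem~1]{DHC}.

\subsection{DISCUSSION}

The proof in \cite{DHC} correctly uses that some worst-case chain for $\Omega$
has the permanent winning component as its winning component. It then passes to
the lower bound probability of reaching that component, which may be attained by
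a different chain. In the example, these chains have $r=1$ and $r=0$
respectively. By \eqref{eq:value}, the inequality
$\low^\mu_u(\Diamond W)\le\low^\mu_u(\Omega)$ still holds for all $\mu\in\U_W$.
The printed formula therefore yields a valid guarantee, though not always the
best one.

No other target set makes all maximizers in \eqref{eq:printed} optimal. To see
this, add a copy $q_0'$ of $q_0$ at which $\beta$ leads to $q_g$ with
probability $1-\varepsilon/2$. An optimal policy must choose $\alpha$ at $q_0$
and $\beta$ at $q_0'$. For any target $Z$, the lower bound probability of
$\Diamond Z$ from $\langle q_1,s_0\rangle$ is $1$ if this state is in $Z$, and
$0$ otherwise. In the first case $\alpha$ is a maximizer at $q_0'$, and in the
second case $\beta$ is a maximizer at $q_0$.

\section{CONCLUSION}

We proved that memoryless policies are optimal in the product of a finite BMDP
with a DRA by adding one certificate for each action of a state. Beyond
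elementary probability, this proof uses only the outer regularity of measures.
The existence of the greatest permanent winning component is an immediate
consequence. The reduction to reachability in \cite{DHC} is false as printed,
and it holds for all finite BMDPs in the form \eqref{eq:correct}. This form
characterizes the optimal policies in $\U_W$, but it is not an ordinary BMDP
reachability problem, and we do not claim that value iteration solves it. The
search algorithms, refinement heuristics and continuous input sets of \cite{DHC}
are not treated here.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:chain}}

Let $N$ be the finite MDP on $V$ whose actions at $v$ are the vertices of the
polytope $\Delta(v,\mu(v))$. Every vector selected by an adversary is a convex
combination of vertices. Each adversary therefore gives the sequence of states
the same law as some randomized policy of $N$. The deterministic memoryless
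policies of $N$ are members of $\T(\mu)$, so Fact~\ref{fact:mdp}(b) settles the
case $X=\Diamond Z$.

Now let $X=\Omega$. List as $K_1,\dots,K_m$ the sets that are a non-accepting
BSCC of some chain in $\T(\mu)$. Let $T_j$ be such a chain for $K_j$, and put
$D=K_1\cup\dots\cup K_m$. The state set of an end component of $N$ is a BSCC of
a chain in $\T(\mu)$, obtained by averaging the component's actions at each of
its states. By Fact~\ref{fact:mdp}(a), almost every non-accepting path thus
visits $D$, whatever the adversary. By Fact~\ref{fact:mdp}(b), some
$T_0\in\T(\mu)$ maximizes the probability of $\Diamond D$ from all states. Hence
\[
\low^\mu_u(\Omega)\ge1-P^{T_0}_u(\Diamond D)\qquad\text{for all }u.
\]

For $v\in D$, let $j(v)$ be the least $j$ with $v\in K_j$. Define $T\in\T(\mu)$
by using the row of $T_{j(v)}$ at each $v\in D$ and the rows of $T_0$ elsewhere.
Under $T$, the set $D$ cannot be left, and $j(\cdot)$ never increases along a
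transition inside $D$. On a BSCC $K\subseteq D$ of $T$, it therefore has a
constant value $k$. Then $K$ is a subset of $K_k$ that $T_k$ cannot leave, so
$K=K_k$ and $K$ is non-accepting. It follows that
\[
P^T_u(\Omega)\le1-P^T_u(\Diamond D)=1-P^{T_0}_u(\Diamond D)
\le\low^\mu_u(\Omega).
\]
Since $T$ is itself an adversary, equality holds. \qed

\end{document}
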